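# Convex Hulls of Reachable Sets: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit a theorem of Lew, Bonalli, and Pavone on nonlinear systems with bounded disturbances and uncertain initial states. It states that the convex hull of each reachable set is generated by the solutions of one ordinary differential equation, started from directions on the unit sphere. The known proof rests on the compactness of reachable sets and on the Pontryagin Maximum Principle. We give a short, self-contained proof that invokes neither. One first-order estimate, applied along a maximizing sequence, both makes the disturbances converge and identifies their limit. The argument treats fixed and uncertain initial states together, and requires no smoothness or curvature of the uncertainty sets.

## I. Introduction

To certify that a control system is safe, one must know where disturbances can take it. Reachable sets record this information. When the safety constraints are convex, as they often are in robust predictive control, only the convex hulls of these sets matter.

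We consider the following setting. Let $T>0$, let $f:[0,T]\times\mathbb R^n\to\mathbb R^n$ and $g:[0,T]\times\mathbb R^n\to\mathbb R^{n\times n}$, and let $\mathcal W,\mathcal X_0\subset\mathbb R^n$ be compact. An *input* is a pair $u=(a,w)$ in $\mathcal U=\mathcal X_0\times L^\infty([0,T],\mathcal W)$. Its trajectory $x_u$ solves the ordinary differential equation (ODE)

$$\dot x(t)=f(t,x(t))+g(t,x(t))w(t),\qquad x(0)=a.\tag{1}$$

The reachable set at time $t\in[0,T]$ is

$$\mathcal X_t=\{x_u(t):u\in\mathcal U\}.\tag{2}$$

Although $\mathcal U$ is infinite-dimensional, Lew, Bonalli, and Pavone [1, Theorem 1] found a finite-dimensional description of the convex hull $\mathrm H(\mathcal X_t)$. When $g$ is invertible, and under regularity assumptions on the data,

$$\mathrm H(\mathcal X_t)=\mathrm H(F(\mathcal S^{n-1},t))\quad\text{for all }t\in[0,T].\tag{3}$$

Here, $F(d^0,\cdot)$ is the state component of the solution to an explicit ODE indexed by a unit vector $d^0$.

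Their proof imports two theorems from control theory. The compactness of $\mathcal X_t$ provides optimal trajectories, and the Pontryagin Maximum Principle (PMP) describes them. Three further steps normalize the adjoint vector, recover the hull from its extreme points, and reduce uncertain initial states to fixed ones.

Our contribution is a direct proof of (3). We take inputs that are nearly optimal in a given direction and move each of them slightly toward one explicit candidate input. Since almost nothing can be gained by this move, strict convexity forces the inputs to approach the candidate. The resulting proof:

- uses no existence theorem for optimal controls, no weak topology, no maximum principle, and no extreme points;
- handles the initial state and the disturbance in the same inequality;
- applies to all compact strictly convex uncertainty sets, and does not rely on uniqueness for the ODE that defines $F$.

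*Outline.* Section II discusses earlier work, and Section III collects two facts about convex sets. We state the theorem in Section IV, prove it in Section V, and conclude in Section VI.

## II. Related work

*1) Reachable sets and extremal trajectories.* It is classical that trajectories ending on the boundary of a reachable set satisfy the PMP [3], [4], and that reachable sets are compact under Filippov's convexity condition [5]. The characterization (3) was derived from the PMP in [2] and extended to the present setting in [1]. For additive disturbances in a ball, Kourliouros, Longo, and Rasmussen [6] use the normalized form of the same ODE to study boundaries of invariant sets, again through the PMP.

The shortest earlier route to (3) that we know streamlines [1] by quoting the PMP with a transversality condition at the initial time. It still needs both compactness and the PMP. We compare these arguments with ours in Section V-E. The theorem, and the plan of studying the furthest state in each direction, are taken from [1].

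*2) On maximizing sequences.* The ingredients of our proof have clear precedents. Lemma 3 is the usual adjoint formula for a convex variation, with a uniform remainder. Necessary conditions for nearly optimal controls go back at least to Ekeland [7]. Moving toward the maximizer of a linearized objective is the step of Frank and Wolfe [8]; see [9] for its use with control-affine systems. The principle that strict convexity prevents oscillations is associated with Olech and Visintin [10], [11].

The closest argument is that of Coron, Deng, and Zhang [12, Theorem 2.1 and Proposition 2.1], who prove the existence of optimal controls with values in a finite set. They use Ekeland's principle, take uniform limits of states and adjoint vectors, and obtain convergence of the controls by assuming that the limiting Hamiltonian has a unique maximizer. Lemma 4 follows the same pattern. In our setting, uniqueness of the maximizer is automatic, and one explicit variation replaces Ekeland's principle. None of the results cited in this section is used in the proof.

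## III. Notations and preliminary results

*1) Notations.* We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and $\mathcal S^{n-1}$ for the unit sphere. The closure and convex hull of $C\subset\mathbb R^n$ are $\overline C$ and $\mathrm H(C)$. The symbol $\nabla$ denotes differentiation in $x$. Solutions of ODEs are absolutely continuous and satisfy their equations almost everywhere (a.e.).

*2) Convex geometry.* We use the basic separation theorem in $\mathbb R^n$, which does not require closedness [13, Theorem 11.3].

**Lemma 1 (Separation).** *Let $C\subset\mathbb R^n$ be nonempty and convex, and let $y\notin C$. Then there is $d\in\mathcal S^{n-1}$ such that $d^\top c\le d^\top y$ for all $c\in C$.*

*3) Support points and Gauss maps.* We call a nonempty compact convex set $C$ *strictly convex* if, for every $q\ne0$, the function $v\mapsto q^\top v$ has exactly one maximizer on $C$. We denote this maximizer by $\sigma_C(q)$. It is unchanged when $q$ is multiplied by a positive number.

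**Lemma 2 (Near-maximizers converge).** *Let $C$ be strictly convex, $q\neq0$, and $v_k\in C$. If $q^\top(\sigma_C(q)-v_k)\to0$, then $v_k\to\sigma_C(q)$. Moreover, $\sigma_C$ is continuous on $\mathbb R^n\setminus\{0\}$.*

*Proof.* Every cluster point of $(v_k)$ maximizes $q^\top v$ on $C$, so it equals $\sigma_C(q)$. As $C$ is compact, the sequence converges. The same reasoning applies to $v_k=\sigma_C(q_k)$ with $q_k\to q$, by passing to the limit in $q_k^\top v_k\ge q_k^\top v$ for each $v\in C$. ∎

Singletons are strictly convex in this sense. The other sets allowed in [1] are convex bodies bounded by *ovaloids*, that is, smooth hypersurfaces with positive principal curvatures. For such a body, the Gauss map $n^{\partial C}:\partial C\to\mathcal S^{n-1}$, which gives the outward unit normal, is a diffeomorphism [14]. A maximizer of $q^\top v$ is a boundary point with normal $q/\|q\|$. Hence $C$ is strictly convex and

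$$\sigma_C(q)=(n^{\partial C})^{-1}(q/\|q\|).\tag{4}$$

## IV. The structure of $\mathrm H(\mathcal X_t)$

We make four assumptions, numbered as in [1].

**Assumption 1 (Regularity of $f$ and $g$).** For each $t$, the maps $f(t,\cdot)$ and $g(t,\cdot)$ are continuously differentiable. These maps and their Jacobians are $L(t)$-Lipschitz, where $L$ is a constant or, more generally, an integrable function. For each $x$, the maps $f(\cdot,x)$ and $g(\cdot,x)$ are integrable.

**Assumption 2 (Invertibility).** Every matrix $g(t,x)$ is invertible.

**Assumption 3 (Disturbances).** $\mathcal W$ is compact and strictly convex.

**Assumption 4 (Initial states).** $\mathcal X_0$ is compact and strictly convex.

The first two are those of [1], with the time dependence of the Lipschitz constant made explicit. The last two are weaker than in [1], where $\partial\mathcal W$ is an ovaloid and $\mathcal X_0$ is a singleton or is bounded by an ovaloid.

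We abbreviate the vector field and its Jacobian by

$$b(t,x,v)=f(t,x)+g(t,x)v,\qquad A(t,x,v)=\nabla f(t,x)+\nabla g(t,x)v.\tag{5}$$

For $d^0\in\mathcal S^{n-1}$, we consider solutions $(x,p)$, with $p$ nowhere zero, of

$$\mathbf{ODE}_{d^0}:\qquad\begin{cases}\dot x(t)=b(t,x(t),w(t)), & x(0)=\sigma_{\mathcal X_0}(d^0),\\ \dot p(t)=-A(t,x(t),w(t))^\top p(t), & p(0)=d^0,\\ w(t)=\sigma_{\mathcal W}\big(g(t,x(t))^\top p(t)\big).\end{cases}$$

By (4), this is the system of [1] under the assumptions made there. For any continuous pair $(x,p)$ with $p$ nowhere zero, the formula for $w$ is well defined by Assumption 2. It gives a measurable $\mathcal W$-valued function by Assumption 1 and Lemma 2.

**Theorem 1 (Convex hulls of reachable sets).** *Under Assumptions 1–4, let*

$$\mathcal E_t=\{x(t):(x,p)\text{ solves }\mathbf{ODE}_{d^0}\text{ on }[0,T]\text{ for some }d^0\in\mathcal S^{n-1}\}.$$

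*Then each $\mathbf{ODE}_{d^0}$ has a solution on $[0,T]$, and $\mathrm H(\mathcal X_t)=\mathrm H(\mathcal E_t)$ for all $t\in[0,T]$.*

The statement in [1] takes the solution $(x_{d^0},p_{d^0})$ to be unique and sets $F(d^0,t)=x_{d^0}(t)$. In that case $\mathcal E_t=F(\mathcal S^{n-1},t)$, and Theorem 1 is exactly (3). Remark 1 explains why we allow all solutions.

## V. Proof of Theorem 1

We first record uniform bounds and a first-order estimate. We then show that every furthest point of $\overline{\mathcal X_T}$ in any direction lies in $\mathcal E_T$, and conclude by separation.

### A. Bounding states and adjoint vectors

Let $r=\max_{v\in\mathcal W}\|v\|$. For $v\in\mathcal W$,

$$\|b(t,x,v)\|\le\|f(t,0)\|+r\|g(t,0)\|+(1+r)L(t)\|x\|.$$

By Grönwall's inequality, all trajectories of (1) stay in one closed ball $B$. Let $m(t)$ be a sufficiently large constant multiple of $\|f(t,0)\|+\|g(t,0)\|+L(t)$. Then, for all $t$ and all $v\in\mathcal W$,

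$$b(t,\cdot,v),\ A(t,\cdot,v),\ g(t,\cdot)\ \text{ are bounded by }m(t)\text{ and }m(t)\text{-Lipschitz on }B.\tag{6}$$

Set $\mu=\int_0^Tm(t)\,\mathrm dt<\infty$. Given an input $u=(a,w)$, consider the linear adjoint equation

$$\dot p=-A(t,x_u,w)^\top p.\tag{7}$$

If $p$ has unit norm at some time, then (6) and Grönwall's inequality, applied in both time directions, give

$$e^{-\mu}\le\|p\|\le e^{\mu},\qquad\|\dot p\|\le e^\mu m,\qquad\|\dot x_u\|\le m.\tag{8}$$

In particular, solutions of $\mathbf{ODE}_{d^0}$ stay in a compact subset of $\{(x,p):p\ne0\}$. On this open set, the right-hand side is measurable in $t$, continuous in $(x,p)$, and integrably bounded on compact subsets. Carathéodory's existence and continuation theorems [15, Section I.5] therefore show that solutions exist and that each extends to $[0,T]$.

Consequently, neither $\mathcal X_t$ nor $\mathcal E_t$ changes if the horizon $T$ is replaced by $t$. It suffices to prove the identity at $t=T$, and the argument below also covers $T=0$.

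### B. Moving one input toward another

Fix $d\in\mathcal S^{n-1}$, and let $p_u$ be the solution of (7) with $p_u(T)=d$. Since $\mathcal U$ is convex, we may move along the segment between two inputs.

**Lemma 3 (First-order estimate).** *There is a constant $K$ such that, for all inputs $u=(a,w)$ and $\bar u=(\bar a,\bar w)$ and all $s\in[0,1]$,*

$$d^\top\big(x_{u+s(\bar u-u)}(T)-x_u(T)\big)\ge s\Big[p_u(0)^\top(\bar a-a)+\int_0^Tp_u^\top g(t,x_u)(\bar w-w)\,\mathrm dt\Big]-Ks^2.\tag{9}$$

*Proof.* Let $D$ bound the diameters of $\mathcal X_0$ and $\mathcal W$. Write $x=x_u$, $p=p_u$, and $z=x_{u+s(\bar u-u)}-x$. Then $z(0)=s(\bar a-a)$ and

$$\dot z=b(t,x+z,w)-b(t,x,w)+s\,g(t,x+z)(\bar w-w).$$

By (6), $\|\dot z\|\le m(\|z\|+sD)$, so Grönwall's inequality gives $\|z\|+sD\le2De^\mu s$. Using (6) again,

$$\dot z=A(t,x,w)z+s\,g(t,x)(\bar w-w)+\rho,\qquad\|\rho\|\le m\|z\|(\|z\|+sD)\le4D^2e^{2\mu}ms^2.$$

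By (7), the terms containing $A$ cancel in the derivative of $p^\top z$:

$$\tfrac{\mathrm d}{\mathrm dt}(p^\top z)=s\,p^\top g(t,x)(\bar w-w)+p^\top\rho.$$

Integrating over $[0,T]$ gives (9) with $K=4D^2\mu e^{3\mu}$. ∎

### C. Taking the limit of a maximizing sequence

The next lemma is the main step. It does not assume that the point $y$ is reachable.

**Lemma 4 (Furthest points lie in $\mathcal E_T$).** *Let $d\in\mathcal S^{n-1}$. If $y$ maximizes $v\mapsto d^\top v$ on $\overline{\mathcal X_T}$, then $y\in\mathcal E_T$.*

*Proof.* Choose inputs $u_k=(a_k,w_k)$ with $\|x_{u_k}(T)-y\|\le k^{-2}$, and write $(x_k,p_k)=(x_{u_k},p_{u_k})$. These pairs are uniformly bounded and, by (8), equicontinuous. By the Arzelà–Ascoli theorem, we may restrict $k$ to a subsequence along which they converge uniformly to a continuous pair $(x,p)$. We have $x(T)=y$, and $p$ is nowhere zero by (8).

*First, we define a candidate input.* By Assumption 2, $q(t)=g(t,x(t))^\top p(t)$ is nowhere zero. Let $u=(a,w)\in\mathcal U$ be given by

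$$a=\sigma_{\mathcal X_0}(p(0)),\qquad w(t)=\sigma_{\mathcal W}(q(t)).\tag{10}$$

*Second, we show that the inputs converge to it.* Apply Lemma 3 to the move from $u_k$ toward $u$, with $s=1/k$. By the maximality of $y$, the left side of (9) is at most $d^\top(y-x_k(T))\le k^{-2}$. Therefore,

$$p_k(0)^\top(a-a_k)+\int_0^Tp_k^\top g(t,x_k)(w-w_k)\,\mathrm dt\le\frac{1+K}{k}.$$

Here $p_k(0)\to p(0)$, and $g(\cdot,x_k)^\top p_k\to q$ in $L^1$ by (6). Since $a-a_k$ and $w-w_k$ are uniformly bounded, we obtain

$$\limsup_{k\to\infty}\Big[p(0)^\top(a-a_k)+\int_0^Tq(t)^\top\big(w(t)-w_k(t)\big)\,\mathrm dt\Big]\le0.\tag{11}$$

By (10), the first term and the integrand are both nonnegative. Thus the first term tends to zero, and the integrand tends to zero in $L^1$, hence a.e. along a further subsequence. Lemma 2 now gives

$$a_k\to a,\qquad w_k(t)\to w(t)\ \text{ for a.e. }t.$$

*Third, we pass to the limit in the equations*

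$$x_k(t)=a_k+\int_0^tb(\tau,x_k,w_k)\,\mathrm d\tau,\qquad p_k(t)=d+\int_t^TA(\tau,x_k,w_k)^\top p_k\,\mathrm d\tau.$$

The integrands converge a.e. and are bounded by $m$ and $e^\mu m$, respectively. By dominated convergence, $x$ and $p$ are absolutely continuous, with $x(0)=a$, $\dot x=b(t,x,w)$, and $\dot p=-A(t,x,w)^\top p$.

Dividing $p$ by the constant $\|p(0)\|$ preserves these equations and (10). Hence $(x,p/\|p(0)\|)$ solves $\mathbf{ODE}_{d^0}$ with $d^0=p(0)/\|p(0)\|$, and $y=x(T)\in\mathcal E_T$. ∎

### D. Concluding the proof of Theorem 1

The state component of a solution of $\mathbf{ODE}_{d^0}$ is a trajectory of (1), so $\emptyset\ne\mathcal E_T\subseteq\mathcal X_T$. It remains to show that $\mathcal X_T\subseteq\mathrm H(\mathcal E_T)$.

Suppose that $y\in\mathcal X_T\setminus\mathrm H(\mathcal E_T)$. By Lemma 1, there is $d\in\mathcal S^{n-1}$ with $d^\top v\le d^\top y$ for all $v\in\mathcal E_T$. Let $y^*$ maximize $d^\top v$ on the closed and bounded set $\overline{\mathcal X_T}$. By Lemma 4, $y^*\in\mathcal E_T$, so $d^\top y^*\le d^\top y$. Thus $y$ is also a maximizer, and Lemma 4 gives $y\in\mathcal E_T$, a contradiction. ∎

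### E. Discussion and insights

Table I shows what replaces each step of the original proof.

**Table I: Steps in the two proofs.**

| Task | In [1] | Here |
|---|---|---|
| Attaining a furthest state | Compactness of $\mathcal X_t$ (cited) | Inequality (11) |
| Identifying its trajectory | PMP (cited) | The same inequality |
| Allowing uncertain initial states | Auxiliary system on $[-1,T]$ | Its first term |
| Restricting $p(0)$ to the sphere | Projected ODE and uniqueness | Division by a constant |
| Recovering the hull | Krein–Milman and support hyperplanes | One separation |

One could also make the earlier route self-contained by proving its two cited theorems for this particular problem. The PMP would need a computation like Lemma 3, followed by a passage from an integral inequality to a pointwise one. Compactness would need a separate argument, usually based on Arzelà–Ascoli, weak compactness of the disturbances, weak closedness of the constraint $w(t)\in\mathcal W$, and a weak limit in the dynamics.

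The saving comes from varying the inputs *before* taking their limit. The passage from the integral inequality (11) to a pointwise statement then also gives convergence, so no separate existence argument remains.

**Remark 1 (Uniqueness).** If $L$ is constant, $g$ is continuous, and $\partial\mathcal W$ is an ovaloid, then the right-hand side of $\mathbf{ODE}_{d^0}$ is locally Lipschitz on $\{p\neq0\}$, uniformly in $t$. Its solution is then unique.

If $g$ is only integrable in time, uniqueness can fail even for a ball. Take $n=2$, $T=1$, $\mathcal X_0=\{0\}$, and $\mathcal W=\{v:\|v\|\le\sqrt2\}$. Let $f(x)=(0,\cos x_1)$, and let $g(t)=\operatorname{diag}(1,1-\cos t)$ for $t>0$, with $g(0)=I$. For $d^0=(0,1)$, we have $p_2\equiv1$ and

$$\dot x_1=\frac{\sqrt2\,p_1}{\sqrt{p_1^2+(1-\cos t)^2}},\qquad\dot p_1=\sin x_1.$$

Both $(x_1,p_1)=(0,0)$ and $(x_1,p_1)=(t,1-\cos t)$ are solutions. Stating Theorem 1 with $\mathcal E_t$ covers such cases as well.

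**Remark 2 (Curvature).** Boxes are approximated in [1, Section VIII] by $\lambda$-norm balls. For $n\ge2$ and $2<\lambda<\infty$, the boundaries of these balls have zero curvature on the coordinate axes, so they are not ovaloids. The balls are strictly convex, so Theorem 1 as stated here applies to them.

## VI. Conclusion

We proved the characterization of convex hulls of reachable sets in [1] from a first-order estimate, a limit along a maximizing sequence, and a separating hyperplane.

The method depends on the uniqueness of the maximizers in (10). If $\mathcal W$ has flat faces, or if $g^\top p$ can vanish on a set of positive measure, then (11) no longer forces the disturbances to converge. Such problems lie outside both the original theorem and Theorem 1, and are treated by approximation in [1, Sections VIII–X].
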